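# Target-Rate Spectrum Balancing at Fixed Prices: A Sharp Per-Tone Condition for Uniqueness and Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*— In Autonomous Spectrum Balancing (ASB), each user tunes a weight until its target rate is met, yet the convergence theorems for ASB keep the weights fixed. This paper asks on which channels the targets determine the weights, whatever the reference line. We treat the waterfilling version of ASB, with fixed power multipliers and no spectral masks. To each tone we attach an explicit polyhedron of "safe" power vectors. A fixed point that is safe on every tone is the only fixed point, and a single-loop autonomous algorithm with small steps converges to it geometrically from any start. The polyhedron is maximal up to its boundary: any point strictly outside it, combined with arbitrarily weak two-user tones, yields a network with two fixed points. On upstream tree-shaped DSL cables, under the standard crosstalk model with equal receiver noise and pairwise couplings below one, every power vector is safe. The guarantees then hold for all targets, numbers of users and near-far ratios.**

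## I. Overview

Huang, Cendrillon, Chiang and Moonen introduced ASB for power allocation in digital subscriber line (DSL) systems [1]. In its waterfilling version, ASB-II, a reference line sets a price for power on each tone. Each user has two multipliers: $\lambda^n$ enforces its power budget, and the weight $w^n$ enforces its target rate. The convergence theorems in [1] freeze the weights. For weak crosstalk they then hold for every reference line. We ask for which channels the same is true when $\lambda^n$ is frozen and the weights pursue the targets.

With flat prices this is the fixed-margin form of *iterative waterfilling* (IW) [2]. The best uniqueness and convergence conditions that we know for it are those of Pang, Scutari, Facchinei and Wang [3, Theorems 9, 14 and 18], surveyed in [4]. They require a certain matrix to have positive principal minors. In terms of the gains $\beta$ defined in (2), its $2\times2$ minors force
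$$\max_k\beta_k^{n,m}\,\max_k\beta_k^{m,n}<e^{-2(R^n+R^m)},$$
where $R^n$ is the target summed over *all* tones. For two users with mutual gain $10^{-4}$ and equal targets, this allows fewer than seven bits per user in total.

This paper gives a condition that is checked one tone at a time and does not involve the total rates. It cannot be improved as a per-tone condition, in the sense of Theorem 4. For the two users above, and on upstream cable trees, it holds at every power level. For three or more users, no bound on crosstalk strength alone can replace it. Table I compares the results. The condition of [3] can still apply where ours does not, for instance to strongly one-sided crosstalk at low rates.

**TABLE I. Conditions for uniqueness and convergence**

| Channel | Adapted | Condition | Reference |
|---|---|---|---|
| Any | $\lambda^n$ | $\max\alpha_k^{n,m}<1/(N-1)$ | [1] |
| Any | $w^n$, exactly | Mutual crosstalk exponentially small in total rate | [3] |
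| Any | $w^n$, small steps | One fixed point is safe | this paper |
| Two users | $w^n$, small steps | $\max\beta_k^{n,m}<1$ | this paper |
| Upstream tree | $w^n$, small steps | $\max\beta_k^{n,m}<1$, any $N$ | this paper |

Several tools come from earlier work. Complementarity and potential functions were used for rate-adaptive IW in [5], and monotonicity in the multipliers for a symmetric game in [6]. Sign conditions on inverse gain matrices appear in the study of convex rate regions; see [7] and its references. Our largest-relative-deviation argument follows the stability theory of markets with gross substitutes [8], and Theorem 4 resembles the maximal-domain theorem of [9] in form.

## II. System Model

There are $N$ users and $K$ tones, with the notation of [1]. User $n$ transmits with power spectral density (PSD) $s_k^n\ge0$ on tone $k$, treats interference as noise, and obtains
$$b_k^n=\log\Big(1+\frac{s_k^n}{\sum_{m\ne n}\alpha_k^{n,m}s_k^m+\sigma_k^n}\Big),\qquad R^n=\sum_kb_k^n. \tag{1}$$
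Logarithms are natural. The gains $\alpha_k^{n,m}\ge0$ and noises $\sigma_k^n>0$ are normalized by the direct gain and include the SINR gap $\Gamma$.

We measure powers in units of noise:
$$x_k^n=\frac{s_k^n}{\sigma_k^n},\qquad \beta_k^{n,m}=\frac{\alpha_k^{n,m}\sigma_k^m}{\sigma_k^n},\qquad\beta_k^{n,n}=0. \tag{2}$$
Let $B_k=(\beta_k^{n,m})$ and $U_k=I+B_k$. The total received powers on tone $k$ form the vector $y_k=\mathbf 1+U_kx_k$, and
$$b_k^n=-\log\left(1-x_k^n/y_k^n\right). \tag{3}$$

In an *upstream tree*, all receivers are at the root of a branching cable and see the same noise PSD. If lines $n$ and $m$ share a length $\ell^{n,m}$ of cable, the channel gains satisfy
$$|h_k^{n,m}|^2=\phi_k(\ell^{n,m})\,|h_k^{m,m}|^2,$$
with $\phi_k\ge0$ nondecreasing. The standard far-end crosstalk model has $\phi_k$ linear. Here $\beta_k^{n,m}=\Gamma\phi_k(\ell^{n,m})$. The direct gains cancel from $\beta$, although they can make $\alpha$ arbitrarily large.

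## III. Target-Rate Problem Formulation

ASB-II uses the PSD
$$s_k^n=\Big[\frac{w^n}{c_k^n}-\sum_{m\ne n}\alpha_k^{n,m}s_k^m-\sigma_k^n\Big]^+,\qquad c_k^n=\lambda^n+\frac{\bar\alpha_k^n}{\tilde\sigma_k}, \tag{4}$$
where $\bar\alpha_k^n$ and $\tilde\sigma_k$ are the crosstalk into and noise on the reference line. Throughout, the *prices* $c_k^n$ are fixed and positive. Any positive array of prices arises from some reference line. With water levels $T_k^n=w^n/(c_k^n\sigma_k^n)$, equation (4) is equivalent to
$$x_k^n\ge0,\qquad y_k^n\ge T_k^n,\qquad y_k^n=T_k^n\ \text{ if }x_k^n>0. \tag{5}$$

Given targets $R^{n,\text{target}}\in(0,\infty]$ and budgets $P^n\in(0,\infty)$, set
$$F^n=\max\Big\{R^n-R^{n,\text{target}},\ \sum_ks_k^n-P^n\Big\}.$$
A *fixed point* is a pair $(w,x)$ satisfying (5) and $F^n=0$ for all $n$. Thus each user raises its weight until it reaches its target or exhausts its budget. Every user is then active on some tone, so $w>0$.

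A user that reaches its target minimizes $\sum_kc_k^ns_k^n$ subject to that target. With flat prices and large budgets, the fixed points include the equilibria of [3]. With flat prices and infinite targets, they are the equilibria of rate-adaptive IW.

A fixed point always exists. Given the other PSDs, $F^n$ along (4) is continuous in $w^n$, negative while the user is silent, and afterwards strictly increasing and unbounded. Its unique zero gives a continuous response within the budget, and Brouwer's theorem applies.

*Definition:* Suppose $U_k$ is invertible. Put $G_k=U_k^{-1}$, $g_k=G_k\mathbf 1$, and
$$d_k^n(x_k)=g_k^n-2\sum_{m\ne n}[G_k^{n,m}]^+\,y_k^m. \tag{6}$$
The vector $x_k\ge0$ is *safe* if $d_k^n(x_k)>0$ for all $n$. A fixed point is safe if it is safe on every tone.

These are $N$ linear inequalities per tone, and they involve no prices, targets or budgets. A positive $G_k^{n,m}$ means that user $m$, by raising its water level, helps user $n$ through displacing third parties. Safety limits this indirect effect.

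## IV. Single-Loop ASB Algorithm

In [1], each user runs an inner loop to convergence before the next user moves. Example 2 shows that this can cycle under arbitrarily weak crosstalk. We therefore take one weight step per PSD update, with stepsize $\varepsilon>0$ and damping $\tau\in(0,1]$.

**Algorithm 1** Single-loop ASB-II

```
repeat
    for each user n (sequentially or in parallel)
        for each tone k
            I_k^n = measured interference plus noise
            s_k^n = [ (1 − τ) s_k^n + τ (w^n / c_k^n − I_k^n) ]^+
        w^n = [ w^n − ε F^n ]^+
until convergence
```

For $\tau=1$ the PSD update is (4). The value $F^n$ may be measured on any mixture of the PSDs from just before and just after the current sweep. No messages are exchanged, and each user performs $O(K)$ operations per sweep.

## V. Uniqueness and Convergence Analysis

### A. General channels

The following lemma shows that the user furthest from a safe fixed point is always pushed back. Safety is required only at the fixed point.

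*Lemma 1:* Let $(\hat w,\hat x)$ be a safe fixed point. There is $\mu>0$ with the following property. Let $w\in\mathbb R^N$, let $x$ solve (5) for $w$, and put $v^n=w^n/\hat w^n-1$ and $r=\|v\|_\infty$. Then $|y_k^n/\hat y_k^n-1|\le r$ for all $n,k$, and
$$v^n=r\ \Rightarrow\ F^n(x)\ge\mu r,\qquad v^n=-r\ \Rightarrow\ F^n(x)\le-\mu\min\{r,2\}. \tag{7}$$

The proof is in Appendix A. At any fixed point all $F^n$ vanish, so the lemma gives $r=0$, $y=\hat y$ and $x=\hat x$. This proves uniqueness.

*Theorem 2:* For any positive prices, targets and budgets, a safe fixed point is the only fixed point.

*Theorem 3:* Suppose a safe fixed point exists. Run Algorithm 1 in one of these ways:

1. in parallel, with $\tau$ below a positive bound that depends only on the channel;
2. sequentially with $\tau=1$, if every $B_k$ is symmetric;
3. sequentially or in parallel with $\tau=1$, if every $B_k$ has spectral radius below one.

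Then there is $\varepsilon_0>0$, independent of the starting point, such that for $0<\varepsilon<\varepsilon_0$ the weights and PSDs converge geometrically to the fixed point from every nonnegative start.

The proof is in Appendix B.

### B. Maximality of the safe region

Call a tone *$\delta$-elementary* if it has no crosstalk, or if its only crosstalk is a symmetric gain $\delta<1$ between two users. Such a tone is safe at all powers, by Theorem 5(c) below. A *copy* of an $M\times M$ gain matrix $B$ is a tone that couples $M$ users through $B$ and has no other crosstalk.

*Theorem 4:* Let $B\ge0$ be an $M\times M$ matrix with zero diagonal, and let $x\in\mathbb R_+^M$. Suppose that $I+B$ is singular, or that $d^n(x)<0$ for some $n$. For every $\delta\in(0,1)$ and every neighborhood of $x$, there is a network of at most $2M$ users, made of copies of $B$ and $\delta$-elementary tones, that has two distinct fixed points for suitable prices and targets. At both, all targets are met, all budgets are slack, and every copy of $B$ operates in that neighborhood.

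The proof is in Appendix C. Hence a tone-by-tone uniqueness criterion that accepts $\delta$-elementary tones at all powers cannot accept any point with $d^n(x)<0$ together with a neighborhood of it. The theorem does not say that every network with an unsafe fixed point has a second one.

### C. Channels that are safe

Call a tone *always safe* if every $x_k\ge0$ is safe on it.

*Theorem 5:* The following hold on each tone, with the index $k$ omitted.

(a) The tone is always safe if and only if $U^{-1}$ exists and has nonpositive off-diagonal entries and positive row sums.

(b) A tone of an upstream tree is always safe if all $\beta^{n,m}<1$.

(c) The tone is always safe if $\sum_m\beta^{n,m}<1$ for all $n$ and $\sum_j\beta^{n,j}\beta^{j,m}\le\beta^{n,m}$ for all $n\ne m$. For two users this is just $\beta^{1,2},\beta^{2,1}<1$.

(d) If $\sum_m\beta^{n,m}\le\delta<1$ for all $n$, then $x$ is safe whenever
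$$\max_ny^n<\frac{(1-\delta)(1-\delta^2)}{2\delta^2}.$$

The proof is in Appendix D. Upstream trees have symmetric $B_k$. Under (b), therefore, there is exactly one fixed point for all prices, targets and budgets, and the undamped sequential algorithm with small $\varepsilon$ finds it. In particular, the game of [3] has at most one equilibrium there at any targets.

## VI. Examples

Three closed-form examples show what limits these results. In each, all noises equal one and $\delta\in(0,1)$ is arbitrary.

*Example 1 (weak crosstalk does not give uniqueness).* Take three users, two tones, unit prices and large budgets. The only nonzero gains are
$$\beta_1^{1,2}=\beta_1^{2,3}=\beta_2^{3,2}=\beta_2^{2,1}=\delta.$$
For $\theta>1$, let $a=(1+\theta)/\delta^2$ and $w=(a,\ 1+\delta(\theta a-1),\ \theta a)$. Then (5) is solved by
$$x_1=(a-1,\ 0,\ \theta a-1),\qquad x_2=(a-1,\ \delta(\theta-1)a,\ \theta a-\theta^2).$$
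Users 1 and 3 both obtain rate $2\log a$, and user 2 obtains a positive rate. Take these rates as targets. Exchanging users 1 and 3, and also the two tones, gives a second fixed point.

The largest received power is $\theta(1+\theta)/\delta^2$. Letting $\theta\downarrow1$ shows that the bound in Theorem 5(d) is optimal within a factor tending to four as $\delta\to0$.

*Example 2 (exact responses can cycle).* Take two users, unit prices and large budgets. Tone 1 has symmetric gain $\delta$ and tone 2 has no crosstalk, so both are always safe. Let the targets be $2\log C_n$, where
$$C_1=1+\frac{16/\delta-1}{\delta},\qquad C_2=\frac6{\sqrt\delta}.$$
A user that sees interference plus noise $z$ on tone 1, and meets its target exactly, puts power $[C_n\sqrt z-z]^+$ there. Starting from $x_1^2=0$, alternating responses give
$$x_1^1=C_1-1,\qquad x_1^2=8/\delta,\qquad x_1^1=3C_1-9,\qquad x_1^2=0.$$
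The last step holds because $z=48/\delta-2-6\delta>C_2^2$. Thus the small steps in Theorem 3 cannot be replaced by exact responses.

*Example 3 (the power multipliers must be fixed).* Keep this channel, give both users budget $P$, and let the prices be $(\lambda+1,\lambda)$ with $\lambda$ now free. Let both users transmit $(u,P-u)$, so that $y_1=1+(1+\delta)u$ and $y_2=1+P-u$. For $0<u<u_0=P/(2+\delta)$, this has the form (4) with $\lambda=y_1/(y_2-y_1)$ and $w=\lambda y_2$.

The common rate $R(u)=\log\big(y_1y_2/(1+\delta u)\big)$ satisfies
$$R'(0)=\frac P{1+P}>0,\qquad R'(u_0)=\frac{\delta}{1+(1+\delta)u_0}-\frac{\delta}{1+\delta u_0}<0.$$
It therefore takes some value twice in $(0,u_0)$. For that target, ASB-II with both multipliers free has two fixed points with both constraints tight.

## VII. Conclusions

At fixed prices, the weight loop of ASB-II is governed by the inverse of each tone's noise-normalized gain matrix. One safe fixed point certifies global uniqueness and, for small steps, global geometric convergence. The safe region is maximal up to its boundary in the per-tone sense of Theorem 4, and it contains all powers on upstream trees with couplings below one. The results do not cover spectral masks or the nonconvex algorithm ASB-I, and the admissible stepsize depends on the instance.

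## Appendix

### A. Proof of Lemma 1

Fix a tone and drop $k$. Since $x=Gy-g$, any two vectors $x,\hat x$ with $y^m=(1+\xi^m)\hat y^m$ satisfy
$$x^n-(1+\xi^n)\hat x^n=\xi^ng^n+\sum_{m\ne n}G^{n,m}(\xi^m-\xi^n)\hat y^m. \tag{8}$$
Write $\nu=\|\xi\|_\infty$ and $d^n=d^n(\hat x)>0$. If $\xi^n=\pm\nu$, all differences $\xi^m-\xi^n$ have one sign and size at most $2\nu$. Hence
$$\xi^n=\nu\ \Rightarrow\ x^n\ge(1+\nu)\hat x^n+\nu d^n, \tag{9}$$
$$\xi^n=-\nu\ \Rightarrow\ x^n\le(1-\nu)\hat x^n-\nu d^n. \tag{10}$$

Suppose $\nu>r$. If $\xi^n=\nu$, then $x^n>0$ by (9), and (5) gives $T^n=y^n\ge(1+\nu)\hat T^n$. If $\xi^n=-\nu$, then $\nu<1$ because $y^n>0$. So $\hat x^n>0$ by (10), and $T^n\le y^n=(1-\nu)\hat T^n$. Both cases contradict $T^n=(1+v^n)\hat T^n$. Thus $\nu\le r$, which is the first claim.

Let $S>0$ be user $n$'s total power at the fixed point. On one tone with $\hat x^n>0$, set $q=\hat x^n/\hat y^n$ and $a=d^n/\hat y^n$. By (3), $b^n$ has slope at least one as a function of $x^n/y^n$.

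Suppose $v^n=r$. On every tone with $\hat x^n>0$ we have $y^n\ge T^n=(1+r)\hat y^n$, so $\xi^n=\nu=r$. By (9),
$$x^n\ge(1+r)\hat x^n,\qquad \frac{x^n}{y^n}\ge\frac{\hat x^n}{\hat y^n}+\frac{r\,d^n}{(1+r)\hat y^n}.$$
On the other tones, the user has zero power and rate at the fixed point. Since $F^n(\hat x)=0$, we obtain
$$F^n(x)\ge\min\Big\{\frac{ar}{1+r},\,rS\Big\},\qquad F^n(x)\ge rS-P^n.$$
Use the first bound for $r\le2P^n/S$ and the second otherwise. This gives $F^n(x)\ge\mu r$ for a small constant $\mu>0$.

Suppose $v^n=-r$. On every tone with $x^n>0$ we have $y^n=(1-r)\hat T^n$. So $r<1$ and $y^n\le(1-r)\hat y^n$, whence $\xi^n=-\nu=-r$. By (10),
$$x^n\le(1-r)\hat x^n,\qquad \frac{x^n}{y^n}\le\frac{\hat x^n}{\hat y^n}-\frac{r\,d^n}{\hat y^n}.$$
On the other tones the user is now silent. Its total power thus falls by at least $S\min\{r,1\}$ and its rate by at least $\min\{q,ar\}$. Decreasing $\mu$ if necessary gives (7) for all users. ■

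### B. Proof of Theorem 3

Let $\Phi_w$ denote one sweep of PSD updates at weights $w\in\mathbb R^N$. It is globally Lipschitz in $(x,w)$, and its fixed points are the solutions of (5). Norms are maximum norms unless marked. Constants $C$ do not depend on $x$, $w$ or $\varepsilon$.

*Step 1: frozen weights.* We show that (5) has a unique solution $X(w)$, globally Lipschitz in $w$, and that for some integer $p$,
$$\|\Phi_w^p(x)-X(w)\|\le\tfrac12\|x-X(w)\|\quad\text{for all }w\text{ and all }x\ge0. \tag{11}$$
The tones decouple, so fix one. Since $\hat y\ge\mathbf 1$, safety gives
$$G^{n,n}-\sum_{m\ne n}|G^{n,m}|=g^n-2\sum_{m\ne n}[G^{n,m}]^+>0.$$
The matrix $A$ with diagonal entries $G^{n,n}$ and off-diagonal entries $-|G^{n,m}|$ is therefore a nonsingular M-matrix. For such a matrix there is a positive diagonal $D$ with $AD+DA^\top$ positive definite [10, Ch. 6, Theorem 2.3].

Since $z^\top GDz\ge|z|^\top AD|z|$, the matrix $GD+DG^\top$ is positive definite. So is its congruent matrix $U^\top D^{-1}+D^{-1}U$. Hence, for small $\tau$, the matrix $I-\tau U$ contracts the norm $(z^\top D^{-1}z)^{1/2}$. Taking positive parts does not expand this norm. The parallel sweep
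$$x\mapsto[(I-\tau U)x+\tau(T-\mathbf 1)]^+$$
is then a contraction, uniformly in $w$. This proves the assertions about $X$ in all three cases, and (11) in case 1.

In case 3, there are $u>0$ and $\rho<1$ with $Bu\le\rho u$. Both sweeps contract the norm $\max_n|z^n|/u^n$ by the factor $\rho$, which gives (11).

In case 2 we use the standard coordinate descent argument [11]. The matrix $G$ is symmetric and strictly diagonally dominant with positive diagonal, so $U$ is positive definite. Let $\psi(x)$ be $\frac12x^\top Ux+(\mathbf 1-T)^\top x$ minus its minimum over $x\ge0$. The minimizer is $X=X(w)$, and $\|x-X\|^2\le C\psi(x)$ for $x\ge0$.

The sweep $x'=\Phi_w(x)$ minimizes $\psi$ one coordinate at a time, so
$$\psi(x)-\psi(x')\ge\tfrac12\|x'-x\|_2^2.$$
Just after coordinate $n$ is updated, optimality gives $\partial_n\psi\cdot(x'^n-X^n)\le0$. The later updates change $\partial_n\psi$ by at most $C\|x'-x\|$. By convexity,
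$$\psi(x')\le\nabla\psi(x')^\top(x'-X)\le C\|x'-x\|\,\|x'-X\|,$$
and hence $\psi(x')\le C\|x'-x\|^2$. It follows that $\psi(x')\le C(\psi(x)-\psi(x'))$, so $\psi$ shrinks by a fixed factor per sweep. It also follows that $\psi(x')\le C\|x-X\|^2$, because $\Phi_w$ is Lipschitz and fixes $X$. These bounds give (11).

*Step 2: an ideal weight step.* The function $F^n$ is Lipschitz on $x\ge0$, since $b_k^n$ is a difference of logarithms of affine functions that are at least one. So $f^n(w)=F^n(X(w))$ is Lipschitz in $v$, with some constant $L$, and $f^n(\hat w)=0$.

Put $\eta_n=\varepsilon/\hat w^n$, and take $\varepsilon$ so small that $\eta_nL\le1$ and $\eta_n\mu\le\frac12$. Replacing $v^n$ by $\pm r$ leaves $\|v\|=r$. Lemma 1 therefore gives
$$f^n(w)\ge\mu r-L(r-v^n),$$
$$f^n(w)\le-\mu r+L(r+v^n)\quad\text{if }r\le2.$$
If the PSDs were $X(w)$, the weight update would be $v^n\mapsto\max\{-1,\ v^n-\eta_nf^n(w)\}$. By the first inequality this is at most $(1-\eta_n\mu)r$. It is at least $-(1-\eta_n\mu)r$, by the second inequality when $r\le2$, and because $-1\ge-r/2$ when $r>2$. The ideal step thus multiplies $r$ by at most $1-\mu'\varepsilon$, where $\mu'=\mu/\max_n\hat w^n$.

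*Step 3: the actual iteration.* Define
$$V(x,w)=\sum_{j=0}^{p-1}\|\Phi_w^j(x)-X(w)\|.$$
This function is Lipschitz in $w$, uniformly in $x$, and $\|x-X(w)\|\le V\le C\|x-X(w)\|$. By (11), for some $\gamma>0$,
$$V(\Phi_w(x),w)\le V(x,w)-\tfrac12\|x-X(w)\|\le(1-\gamma)V(x,w).$$

Let $r_t$ and $e_t$ be the values of $r$ and $V$ at the start of sweep $t$. The measured $F^n$ differs from $f^n$ by at most $Ce_t$. Hence the weights move by at most $C\varepsilon(r_t+e_t)$, and
$$r_{t+1}\le(1-\mu'\varepsilon)r_t+C\varepsilon e_t,\qquad e_{t+1}\le(1-\gamma)e_t+C\varepsilon(r_t+e_t).$$
For $E_t=r_t+\sqrt\varepsilon\,e_t$ and all sufficiently small $\varepsilon$,
$$\begin{aligned}E_{t+1}&\le(1-\mu'\varepsilon+C\varepsilon^{3/2})\,r_t+(1-\gamma+C\varepsilon+C\sqrt\varepsilon)\sqrt\varepsilon\,e_t\\&\le(1-\mu'\varepsilon/2)\,E_t.\end{aligned}$$
The distance of the PSDs from $\hat x$ is at most $e_t+Cr_t$, which completes the proof. ■

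### C. Proof of Theorem 4

By a small perturbation, assume $x>0$. All noises are one, and the budgets are chosen last, large enough to be slack.

Suppose $Uz=0$ with $z\ne0$. For small $t$, both $x+tz$ and $x-tz$ solve (5) with levels $y=\mathbf 1+Ux$. Assign them to two copies of $B$ in either order. With unit weights and prices $1/y^n$, this gives two fixed points with the same rates.

Now suppose $d^1(x)<0$. For $\zeta\in(0,1)$ and $t>0$, set $\theta_1=1+t$. For $m\ne1$, set $\theta_m=1-\zeta t$ if $G^{1,m}>0$, and $\theta_m=1+\zeta t$ otherwise. Define $x'$ by $y'^m=\theta_my^m$.

By (8), the quantity $(x'^1-\theta_1x^1)/t$ is independent of $t$ and tends to $d^1(x)$ as $\zeta\to1$. Fix $\zeta$ so that it is negative. Then fix $t$ so small that $x'$ is positive and lies in the given neighborhood, that $\delta^2\theta_1<1$, and that
$$1/\theta_1<\theta_m<\theta_1\quad\text{for }m\ne1.$$
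By (3), user 1 loses some rate $D_0>0$ in passing from $x$ to $x'$, although its water level rises the most.

Give each user $m$ a twin $\bar m$ with $\theta_{\bar m}=1/\theta_m$. In *state I* all weights are one. In *state II* user $j$ has weight $\theta_j$. Call $j$ *rising* if $\theta_j>1$. Exactly one member of each pair is rising, and user 1 has the strictly largest $\theta_j$.

We specify a tone by its gains and its water levels in state I; the prices are the reciprocals of these levels. Users not mentioned have no crosstalk on that tone and have levels below one in both states, so they are silent. With each tone we also add its *mirror*, obtained by exchanging every user with its twin and exchanging the two states. This is consistent because $\theta_m\theta_{\bar m}=1$.

Let $\Delta_j$ be user $j$'s total rate in state II minus that in state I. The mirrors ensure that $\Delta_{\bar m}=-\Delta_m$. It therefore suffices to make $\Delta_j=0$ for the rising users. We add three kinds of tone. The mirrors of the second and third kinds involve no rising user.

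*Copies of $B$.* Add $J$ copies on users $1,\dots,M$ with levels $y$. They carry $x$ in state I and $x'$ in state II, and contribute $-JD_0$ to $\Delta_1$.

*Two-user tones.* For each rising $j\ne1$, couple users 1 and $j$ with symmetric gain $\delta$ and levels $(1+\delta Z,\ 1+Z)$. In state I the powers are $(0,Z)$ and the rates are $(0,\log(1+Z))$. In state II, solve $y=T$. As $Z\to\infty$, the powers divided by $Z$ tend to
$$\frac{1}{1-\delta^2}\big(\delta(\theta_1-\theta_j),\ \theta_j-\delta^2\theta_1\big).$$
Both entries are positive. For large $Z$ these powers therefore solve (5), and both rates are bounded by a constant $C_0$ independent of $Z$ and $J$.

Choose $J$ with $JD_0>(M-1)C_0$, so that $\Delta_1<0$. Then choose $Z$ so large that $\Delta_j<0$ for every other rising user.

*Crosstalk-free tones.* A tone used only by a rising user $j$, with level $T\in(1/\theta_j,1]$, adds $\log(\theta_jT)$ to $\Delta_j$. This can be any number in $(0,\log\theta_j]$, so finitely many such tones make $\Delta_j=0$.

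The two states now give every user the same positive rate. With these rates as targets, both are fixed points. ■

### D. Proof of Theorem 5

(a) If the off-diagonal entries of $G$ are nonpositive, then $d^n\equiv g^n$. If some $G^{n,m}>0$ with $m\neq n$, then $d^n\to-\infty$ as $x^m\to\infty$.

(b) Paths from the root of a tree satisfy $\ell^{n,m}\ge\min\{\ell^{n,j},\ell^{j,m}\}$. So $U$ is symmetric and nonnegative, with
$$U^{n,m}\ge\min\{U^{n,j},U^{j,m}\},\qquad U^{n,n}>\max_{m\ne n}U^{n,m}.$$
Such matrices are called strictly ultrametric. By the theorem of Martínez, Michon and San Martín [12], they are invertible, and the inverse has nonpositive off-diagonal entries and positive row sums. Apply (a).

(c) The row sum condition makes $U$ invertible. Fix $n$. Let $b$ be row $n$ of $B$ without its $n$th entry, and let $B'$ be $B$ without row and column $n$. By hypothesis $bB'\le b$, so $z\mapsto b-zB'$ maps the box $[0,b]$ into itself and has a fixed point $z$ there.

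The row vector $(1,-z)$, with the 1 in position $n$, annihilates every column of $U$ except column $n$. On that column it gives $1-\sum_jz_j\beta^{j,n}>0$. Hence row $n$ of $G$ is a positive multiple of $(1,-z)$. Its sum is positive because $\sum_jz_j\le\sum_jb_j<1$. Apply (a).

(d) The series $G=\sum_{j\ge0}(-B)^j$ gives
$$\sum_{m\ne n}[G^{n,m}]^+\le\sum_{j\ge1}\delta^{2j}=\frac{\delta^2}{1-\delta^2}.$$
Also, $g$ is the fixed point of the contraction $z\mapsto\mathbf 1-Bz$, which maps $[0,1]^N$ into $[1-\delta,1]^N$. Thus $g^n\ge1-\delta$, and the claim follows from (6). ■

## References

[1] J. Huang, R. Cendrillon, M. Chiang and M. Moonen, "Autonomous spectrum balancing (ASB) for frequency selective interference channels," *Proc. IEEE ISIT*, 2006.

[2] W. Yu, G. Ginis and J. Cioffi, "Distributed multiuser power control for digital subscriber lines," *IEEE J. Sel. Areas Commun.*, vol. 20, no. 5, pp. 1105–1115, 2002.

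[3] J.-S. Pang, G. Scutari, F. Facchinei and C. Wang, "Distributed power allocation with rate constraints in Gaussian parallel interference channels," *IEEE Trans. Inf. Theory*, vol. 54, no. 8, 2008. Theorem numbers refer to arXiv:cs/0702162.

[4] M. Hong and Z.-Q. Luo, "Signal processing and optimal resource allocation for the interference channel," arXiv:1206.5144, 2012.

[5] Z.-Q. Luo and J.-S. Pang, "Analysis of iterative waterfilling algorithm for multiuser power control in digital subscriber lines," *EURASIP J. Adv. Signal Process.*, article 024012, 2006.

[6] E. Altman, K. Avrachenkov and A. Garnaev, "Closed form solutions for symmetric water filling games," arXiv:0707.3936, 2007.

[7] R. L. G. Cavalcante, T. Piotrowski and S. Stanczak, "Cellular, cell-less, and everything in between: A unified framework for utility region analysis in wireless networks," arXiv:2507.23707, 2025.

[8] K. J. Arrow, H. D. Block and L. Hurwicz, "On the stability of the competitive equilibrium, II," *Econometrica*, vol. 27, pp. 82–109, 1959.

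[9] F. Gul and E. Stacchetti, "Walrasian equilibrium with gross substitutes," *J. Econ. Theory*, vol. 87, pp. 95–124, 1999.

[10] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[11] Z.-Q. Luo and P. Tseng, "On the convergence of the coordinate descent method for convex differentiable minimization," *J. Optim. Theory Appl.*, vol. 72, pp. 7–35, 1992.

[12] S. Martínez, G. Michon and J. San Martín, "Inverse of strictly ultrametric matrices are of Stieltjes type," *SIAM J. Matrix Anal. Appl.*, vol. 15, pp. 98–106, 1994.
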